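\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\loc}[2]{\langle\, #1 \mid #2 \,\rangle}
\newcommand{\emit}{\mathsf{emit}}

\title{The Timed Languages of Hourglass Automata\\ and Linear Hybrid Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study which timed languages hourglass automata accept, when silent transitions are allowed and all delays between letters are positive. If invariants can force a reaction at the moment an hourglass runs out, then hourglass automata accept exactly the languages of linear hybrid automata, over finite words and over time-divergent infinite words. The simulation runs in real time, without the unobservable delays of the Cassez--Larsen simulation by stopwatches. Stopwatches without diagonal constraints cannot achieve this.

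We then characterise these languages, over finite words, without reference to an automaton. They are the recursively enumerable unions of sets of the form ``rational affine subspace intersected with an open box'', where the subspaces have bounded trellis width. The least such bound determines the number of variables, or of hourglasses, that a language needs, up to an additive constant. Finally, with no invariants at all, ten hourglasses accept every effectively open language of finite words, and hence every finite-word language of a linear hybrid automaton up to a null set.
\end{abstract}

\section{Introduction}

Linear hybrid automata, as presented by Alur et al.~\cite{ach}, combine a finite control with real variables whose rates, guards and updates are given by linear constraints. The timed automata of Alur and Dill~\cite{ad} are the best known subclass, and many models lie between the two. Cassez and Larsen~\cite{cl} show that clocks which can be stopped already give all the languages of linear hybrid automata. Their automata use \emph{unobservable delays}: time that passes while the simulator does its arithmetic is left out of the timed word.

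Osada, French, Reynolds and Smallbone~\cite{ofrs} introduce hourglass automata. An hourglass is a bounded clock that can be reversed or paused. It cannot be reset or compared with another hourglass, and the control can only ask whether it is empty or full. They prove that emptiness is decidable with two hourglasses, and ask what more hourglasses, stopping, and unequal rates bring. Work on nearby models also concentrates on emptiness. Brihaye et al.~\cite{bdgorw} show that negative rates or diagonal constraints make it undecidable even over bounded time. Henzinger and Raskin~\cite{hr} show that undecidability for rectangular automata survives the removal of exact tests. Krishna, Latha and Reji~\cite{klr} obtain undecidability with three clocks and additive guards.

Undecidability does not tell us which timed languages a model accepts. Indeed, Pradhan and McMillan~\cite{pm} prove that no linear hybrid automaton expresses the simple property that every packet leaves a queue at most one time unit after it arrives. We know of no earlier description of exactly which properties can be expressed.

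We give such a description, and show that it applies to hourglasses too. Throughout, automata may have silent transitions and the delays between letters are positive. We call an hourglass automaton \emph{watched} if its invariants can force it to react when an hourglass runs out, and \emph{unwatched} if it has no invariants (Section~\ref{sec:syntax}). The results are as follows.
\begin{itemize}
\item Watched hourglass automata and linear hybrid automata accept the same languages of finite words and of time-divergent infinite words. No time is hidden (Theorem~\ref{thm:sim}).
\item A language of finite words belongs to this class if and only if it is a recursively enumerable union of \emph{cells} of bounded \emph{width}. If the least bound is $n$, the language needs between $n$ and $n+6$ variables, and between $n$ and $n+12$ watched hourglasses (Theorem~\ref{thm:width}).
\item Ten unwatched hourglasses accept any effectively open language of finite words. Conversely, every finite-word language of an unwatched automaton lies between such a language and its closure (Theorem~\ref{thm:open}).
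\item For watched automata, flipping without stopping gives the whole class. Stopping without flipping does not, even if resets are added (Theorem~\ref{thm:stop}).
\end{itemize}

The difficulty in the first result is that every operation on sand takes time, while letters may come arbitrarily close together. Consider a cook who must time an egg for $d$ minutes, where $d$ is the result of a long calculation and the egg is already boiling. She calculates with very small amounts of sand, which is quick, and obtains a small known fraction of $d$. She does not know how long this took. However, she started another hourglass when the egg went in. She lets it run backwards for a total of $d/2$, measured by repeating her small amount, and forwards at all other times. If it is empty at the end, exactly $d$ minutes have passed.

Several ingredients come from earlier work. Computing in bounded time with shrinking quantities appears in the undecidability proofs of~\cite{bdgorw}. Our width is the trellis state complexity of coding theory~\cite{forney,ks}. The proof that it is bounded develops the idea, used in~\cite{pm} for the queue property, of cutting a run and counting dimensions.

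\section{Applications}

The motivating application in~\cite{ofrs} is a network of silos, each modelled by an hourglass. Our results have three consequences for this kind of modelling.
\begin{itemize}
\item Watched silos with unit rates and two sensors each can reproduce the timing of any linear hybrid model. Unequal rational rates for filling and emptying, proposed in~\cite{ofrs} as an extension, give no new languages. Neither do level gauges or instantaneous transfers described by linear constraints.
\item For finite behaviours, the number of continuous quantities a model needs is governed by the linear \emph{equations} between past and future delays that it must remember. Strict inequalities and discrete data cost only a constant number of variables.
\item The queue property of~\cite{pm} fails to be expressible only because of its boundary. If each packet must leave \emph{strictly} less than one time unit after arriving, then ten unwatched hourglasses accept exactly the correct finite traces, with no bound on the length of the queue.
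\end{itemize}

\section{Hourglass Automata and Linear Hybrid Automata}

\subsection{Preliminaries}

A \emph{polyhedron} is a subset of $\R^n$ defined by finitely many strict or weak linear inequalities with rational coefficients. Replace each weak inequality either by the corresponding equation or by the strict inequality. The nonempty sets obtained in this way are the \emph{open faces} of the polyhedron. They partition it, and each is relatively open in the affine space defined by its equations.

We use two standard facts. The first-order theory of $(\R,+,<,0,1)$ is decidable and has effective quantifier elimination. Also, a finite control with two counters can simulate any nondeterministic algorithm on discrete data~\cite{minsky}. The simulation is step by step, so the algorithm may issue instructions to other devices as it runs.

\subsection{Syntax}\label{sec:syntax}

Each automaton has finitely many locations, some initial and some final. It has finitely many transitions, labelled by letters of a finite alphabet $\Sigma$ or by the silent label $\varepsilon$. Its variables start at $0$. A \emph{timed move} is a delay $t\ge0$ followed by a transition, and a \emph{run} is a sequence of timed moves from an initial location.

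\begin{definition}
A \emph{linear hybrid automaton} (LHA) with $n$ variables gives each location an invariant $I$ and a set of rates $F$, both polyhedra in $\R^n$. A delay $t$ leads from $v\in I$ to $v'\in I$ if $t=0$ and $v'=v$, or if $t>0$ and $(v'-v)/t\in F$. Each transition carries a polyhedron in $\R^{2n}$ that relates the valuations before and after it.
\end{definition}

\begin{definition}[\cite{ofrs}]
In an \emph{hourglass automaton}, each variable $x$ has a positive integer capacity $c_x$, a content in $[0,c_x]$, and a direction $+1$, $-1$ or $0$. During a delay the content changes at that rate until it reaches the bound it is moving towards, where it stays. Transitions may flip, stop and restart hourglasses, but never change their contents. Guards and invariants are conjunctions of comparisons of a single $x$ with $0$ or $c_x$.
\end{definition}

Directions are finite information, so we attach them to locations and say that $x$ \emph{rises}, \emph{falls} or \emph{is stopped} there. In~\cite{ofrs} every hourglass initially rises. A first silent transition with guard $x=0$ lets us choose other directions at time $0$. All our constructions use capacity $1$.

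Because an empty hourglass stays empty, it matters whether an invariant must hold at the end points of a delay. This is not spelled out in~\cite{ofrs}, and we treat both readings.

\begin{definition}
In a \emph{watched} hourglass automaton, an invariant must hold at every instant strictly inside a delay. An \emph{unwatched} hourglass automaton is one without invariants.
\end{definition}

In a watched automaton, the invariant $x>0$ forces a transition no later than the moment a falling $x$ runs out. If invariants must also hold at the end points, they can be moved into the guards of the incoming and outgoing transitions, since contents are monotone during a delay. That reading therefore gives the unwatched model.

By quantifier elimination, LHA and both kinds of hourglass automata have the following property. So do the extensions of silo models mentioned in Section~2.
\begin{itemize}
\item[(P)] For each transition, the triples $(v,t,v')$ such that a delay $t$ followed by that transition can lead from $v$ to $v'$ form a computable finite union of polyhedra.
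\end{itemize}

\subsection{Timed Languages and Their Width}

A \emph{timed word} is a nonempty sequence $(a_1,d_1)(a_2,d_2)\cdots$ with $a_i\in\Sigma$ and $d_i>0$. For an infinite word we require $\sum d_i=\infty$. A run reads this word if its non-silent labels are $a_1,a_2,\dots$ and $a_i$ occurs at time $d_1+\dots+d_i$. All time counts, including time spent in silent moves. A finite word is accepted if it is read by a finite run ending in a final location; the run may continue silently after the last letter. An infinite word is accepted if it is read by a run that visits final locations infinitely often.

We exclude simultaneous letters because within one instant an hourglass automaton is just a finite automaton, whereas an LHA can count.

\begin{definition}
Let $A\subseteq\R^m$ be a nonempty affine subspace with direction space $V$. Let $V_{\le i}$ and $V_{>i}$ consist of the vectors of $V$ supported on the coordinates $1,\dots,i$ and $i+1,\dots,m$ respectively. The \emph{width} of $A$ is
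\[
\max_{0\le i\le m}\ \bigl(\dim V-\dim V_{\le i}-\dim V_{>i}\bigr).
\]
\end{definition}

The term for $i$ counts the independent equations that tie the first $i$ delays to the others. Points and the whole of $\R^m$ have width $0$.

\begin{definition}
A \emph{cell} is given by a word $a_1\cdots a_m$, a nonempty rational affine subspace $A\subseteq\R^m$, and a box $B=\prod_i(l_i,h_i)$ with rational $0\le l_i<h_i$. It consists of the timed words with these letters whose delay vector lies in $A\cap B$. Its width is the width of $A$.

The \emph{width} of a language of finite words is the least $n$ such that it is the union of a recursively enumerable (r.e.) family of cells of width at most $n$. It is $\infty$ if there is no such $n$. The language is \emph{effectively open} if it is the union of an r.e.\ family of cells with $A=\R^m$.
\end{definition}

Topology and measure refer to delay vectors, separately for each sequence of letters.

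\section{Real-Time Simulation by Hourglasses}\label{sec:sim}

\subsection{Register Programs}

We first separate arithmetic from the passing of time, using a nondeterministic version of machines over the reals with addition and order~\cite{koiran}.

\begin{definition}
A \emph{program} with $k$ registers is a finite graph with initial and final nodes. It has real registers $r_1,\dots,r_k$, initially $0$, and the constant $r_0=1$. Each edge carries one of the following instructions, where $1\le i\le k$:
\begin{itemize}
\item $r_i:=*$, which assigns an arbitrary real;
\item $r_i:=r_i\pm r_j$, where $0\le j\le k$ and $j\ne i$;
\item a test $r_i<0$, $r_i=0$ or $r_i>0$, which blocks if it fails;
\item $\emit(a,r_i)$, which blocks unless $r_i>0$ and appends $(a,r_i)$ to the output.
\end{itemize}
The program accepts the timed words output by its accepting runs, with acceptance defined as for automata.
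\end{definition}

A guess followed by a test gives $r_i:=0$, so registers can also be copied.

\begin{lemma}\label{lem:prog}
An automaton with $n$ variables and property (P) can be converted into a program with $2n+3$ registers. A program with $k$ registers can be converted into an LHA with $k+1$ variables. Both conversions preserve the accepted finite and infinite words.
\end{lemma}
\begin{proof}
Use $n$ registers for $v$, another $n$ for $v'$, and three registers $t,d,w$. To simulate a timed move, choose one of the polyhedra given by (P) and guess $t$ and $v'$. Check each inequality by clearing its denominators, computing its value in $w$ by additions and subtractions, and testing the sign. Then copy $v'$ to $v$ and add $t$ to $d$. If the transition has a letter $a$, perform $\emit(a,d)$ and $d:=0$.

Conversely, keep the registers as variables of rate $0$ and add a clock $z$. The instruction $\emit(a,r_i)$ becomes a transition labelled $a$ that checks $z=r_i>0$ and resets $z$. Every other instruction becomes a silent transition with guard $z=0$.
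\end{proof}

\subsection{Arithmetic with Sand}

In the rest of this section, every location has the invariant $0<x<1$ for each hourglass $x$ that is not stopped there. A running hourglass can therefore reach a bound but cannot wait at it. Its content changes by exactly the length of the delay.

We write $\loc{x\dn\ s\up}{g}$ for a location in which $x$ falls and $s$ rises, and which is left by a silent transition with guard $g$. Hourglasses that are not listed are stopped, except for the two background hourglasses $D$ and $Z$ introduced later.

\begin{lemma}\label{lem:arith}
With two auxiliary hourglasses $s,s'$, empty before and after, a watched automaton can perform
\[
x:=x+z,\qquad x:=x-z,\qquad x:=z-x,\qquad x:=*,\qquad x:=x/2,
\]
where $z\neq x$ is left unchanged. An operation can be completed exactly when its result lies in $[0,1]$. Its duration, and the contents it uses, are at most a constant times the sum of its operands and its result. The first two operations do not involve $s'$, so they may be applied with $x=s'$.
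\end{lemma}
\begin{proof}
Use the following sequences of locations.
\begin{align*}
x:=x+z:\quad&\loc{z\dn\ s\up\ x\up}{z=0}\ \loc{s\dn\ z\up}{s=0}\\
x:=x-z:\quad&\loc{z\dn\ s\up\ x\dn}{z=0}\ \loc{s\dn\ z\up}{s=0}\\
x:=z-x:\quad&\loc{x\dn\ s'\up}{x=0}\ \ (x:=x+z)\ \ \loc{s'\dn\ x\dn}{s'=0}\\
x:=*:\quad&\loc{x\dn}{x=0}\ \loc{x\up}{\mathit{true}}\\
x:=x/2:\quad&\loc{x\dn\ s\up}{\mathit{true}}\ \loc{x\dn\ s\dn\ s'\up}{x=0\wedge s=0}\ \loc{s'\dn\ x\up}{s'=0}
\end{align*}
If the exit guard says that a falling hourglass is empty, the stay lasts exactly as long as that hourglass's content on entry. This gives the first four lines. In the last line, the first location splits the content of $x$ into two parts, and the second can be left only if the parts are equal.
\end{proof}

\subsection{Keeping Up with Time}

\begin{lemma}\label{lem:main}
A program with $k$ registers can be converted into a watched hourglass automaton with $k+7$ hourglasses that accepts the same finite and infinite words.
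\end{lemma}
\begin{proof}
\emph{Marking time $1$.} We first modify the program so that every accepting run has exactly one \emph{marked} emission, at which the emitted delays sum to $1$. This emission may be silent. In that case its delay is added to the delay of the next letter, if there is one.

Add a register $\rho=r_{k+1}$ and set it to $1$. The control remembers whether the mark has occurred. Before the mark, replace $\emit(a,r_i)$ by $\rho:=\rho-r_i$ followed by one of three cases.
\begin{itemize}
\item If $\rho>0$, perform $\emit(a,r_i)$.
\item If $\rho=0$, perform a marked $\emit(a,r_i)$.
\item If $\rho<0$, perform $\rho:=\rho+r_i$, a marked $\emit(\varepsilon,\rho)$, then $r_i:=r_i-\rho$, $\emit(a,r_i)$ and $r_i:=r_i+\rho$.
\end{itemize}
Final nodes count as final only after the mark. A run at such a node before the mark may perform a marked $\emit(\varepsilon,\rho)$ and halt in a new final node. Since infinite words diverge, the accepted words are unchanged.

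\medskip\noindent
\emph{The construction.} The hourglasses are $x_0,\dots,x_{k+1},y,s,s',D,Z$. The automaton begins by guessing contents $\lambda>0$ for $x_0$ and $\mu>0$ for $y$. Between instructions it maintains
\[
x_i=\lambda|r_i|\quad(0\le i\le k+1),\qquad y=\mu,\qquad s=s'=0,
\]
with the signs of the registers in its control. Guesses and tests are immediate. An addition or subtraction uses one of the first three operations of Lemma~\ref{lem:arith}, according to the signs. When the magnitudes must be subtracted, the automaton guesses which is larger, and a wrong guess blocks.

A \emph{rescaling} halves every $x_i$ once and halves $y$ twice. It replaces $(\lambda,\mu)$ by $(\lambda/2,\mu/4)$, so the number
\[
\kappa=4\lambda^2/\mu
\]
is constant along a run.

The instruction $\emit(a,r_i)$ is implemented as follows.
\begin{enumerate}
\item Test $r_i>0$, perform any number of rescalings, and perform $s':=s'+x_0$.
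\item While $s'>0$, do a \emph{round}: perform $s':=s'-y$, wait for any time, and pass through the two \emph{paying} locations $\loc{x_i\dn\ s\up}{x_i=0}\ \loc{s\dn\ x_i\up}{s=0}$.
\item Take a transition labelled $a$ with guard $s'=0\wedge D=0$. If the emission is marked, also require $Z=1$.
\end{enumerate}
The hourglass $D$ falls in the paying locations and rises in all other locations of the automaton. The hourglass $Z$ rises until the marked emission and is stopped afterwards. The final locations are those that represent final nodes.

\medskip\noindent
\emph{Soundness.} An accepting run of the automaton follows an accepting run of the program. Consider an emission of the value $d$, and let $\lambda,\mu$ be the scales after step~1. Step~2 has exactly $K=\lambda/\mu$ rounds, so the time spent in paying locations is
\[
K\cdot2\lambda d=\kappa d/2.
\]
Now $D$ is empty at this emission and at the previous one (or at time $0$), and it never waits at a bound. Between these two moments it therefore rises for as long as it falls. So the time between them is exactly $\kappa d$.

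It follows that the marked emission happens at time $\kappa$. The guard and invariant on $Z$ force it to happen at time $1$. Hence $\kappa=1$, and the automaton reads the word output by the program.

\medskip\noindent
\emph{Completeness.} Fix an accepting run of the modified program. Cut it into blocks, where block $j$ ends with the $j$th emission, of value $d_j$. A finite run has a last, possibly empty, block without an emission, for which we put $d_j=1$.

We take $\mu=4\lambda^2$, with $\lambda\le1/4$ a power of $1/2$. Then $\kappa=1$, $\mu\le\lambda$, and $K=1/(4\lambda)$ is an integer. The automaton starts block $j$ at a scale $\lambda_j$ and rescales to $\lambda_{j+1}\le\lambda_j$ in step~1 of its emission. It makes no unnecessary delays outside the waits of step~2.

Let $W_j$ be the time spent in block $j$ before step~2, including the initial guesses if $j=1$. For a block without an emission, it is the time of the whole block. There is a constant $C_j$, depending on the program run but not on the scales, such that $C_j\lambda_j$ bounds
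\begin{itemize}
\item the quantities $W_j+2\lambda_j$ and $2\lambda_jd_j$, and
\item the contents of all hourglasses other than $D$ and $Z$ during the block.
\end{itemize}
This follows from Lemma~\ref{lem:arith}: the block has finitely many instructions, and the durations of successive rescalings are bounded by a geometric series. In particular, $C_j$ does not depend on $\lambda_{j+1}$. We can therefore choose $\lambda_1\ge\lambda_2\ge\cdots$ with
\[
C_j\lambda_j\le\tfrac12\min(d_j,1).
\]

It remains to choose the waits in step~2. Put $\lambda=\lambda_{j+1}$. In each round the subtraction takes time $q=2\mu$ and the payment takes time $p=2\lambda d_j$. We have
\[
W_j+Kq=W_j+2\lambda\le d_j/2=Kp,
\]
and in particular $q\le p$. In each round, wait for the shortest time that makes $D\ge p$. A round then changes $D$ to $\max(D+q-p,0)$. After $K$ rounds,
\[
D=\max\bigl(W_j-K(p-q),\,0\bigr)=0.
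\]
Throughout the block, $0\le D\le\max(W_j+q,p)\le1/2$. So the block can be completed, and by the soundness calculation it lasts exactly $d_j$. In particular, $Z$ reaches $1$ exactly at the marked emission. In a last block without an emission, $D$ rises only to $W_j\le1/2$.
\end{proof}

Lemmas~\ref{lem:prog} and~\ref{lem:main} give translations in both directions.

\begin{theorem}\label{thm:sim}
With silent transitions and positive delays between letters, watched hourglass automata and LHA accept the same languages of finite words, and the same languages of time-divergent infinite words. The translations are effective. An LHA with $n$ variables is simulated with $2n+10$ hourglasses of capacity $1$.
\end{theorem}

\section{Languages of Bounded Width}

From now on, languages consist of finite words unless stated otherwise. We first show that the number of variables bounds the width.

\begin{lemma}\label{lem:cut}
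The language of an automaton with $n$ variables and property (P) has width at most $n$.
\end{lemma}
\begin{proof}
Enumerate the paths from an initial to a final location that contain at least one letter. For each transition on a path, choose a polyhedron given by (P) and one of its open faces. Fix one such choice, with $M$ transitions and $m$ letters.

The runs that follow this choice and read a timed word form a set $Q$ of vectors
\[
(v_0,t_1,v_1,\dots,t_M,v_M).
\]
We discard the choice if $Q$ is empty. Otherwise $Q=\tilde A\cap O$, where the open set $O$ is given by the strict inequalities, including those that make the delays between letters positive. The rational affine space $\tilde A$ is given by $v_0=0$ and by equations that each involve a single triple $(v_{j-1},t_j,v_j)$.

Let $\pi$ be the linear map that sums the $t_j$ between consecutive letters to give $(d_1,\dots,d_m)$, and put $A=\pi(\tilde A)$. An affine surjection is an open map, so $\pi(Q)$ is relatively open in $A$. Hence $\pi(Q)$ is the union of the sets $A\cap B$ that it contains, where $B$ ranges over rational open boxes in the positive orthant. This containment is decidable. We obtain an r.e.\ family of cells whose union is the language.

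To bound the width, let $\tilde V$ and $V=\pi(\tilde V)$ be the direction spaces of $\tilde A$ and $A$. Suppose that transition $j$ carries the $i$th letter. The vectors of $\tilde V$ with $v_j=0$ form a subspace $N$ of codimension at most $n$. Split a vector of $N$ into its part before $v_j$ and its part after $v_j$, padding each with zeros. No equation involves coordinates on both sides of $v_j$, so both parts lie in $\tilde V$. Their images lie in $V_{\le i}$ and $V_{>i}$ respectively. Thus $V_{\le i}\oplus V_{>i}$ contains $\pi(N)$, and has codimension at most $n$ in $V$.
\end{proof}

For the converse we need the minimal-span bases of coding theory~\cite{forney,ks}, and we include the short proof. A nonzero vector \emph{starts} at its first nonzero coordinate and \emph{ends} at its last. Its \emph{span} is the interval of positions from its start to its end.

\begin{lemma}\label{lem:basis}
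Given a rational affine space of width at most $n$, one can compute a basis of its direction space $V$, consisting of integer vectors, such that each position lies in the span of at most $n+1$ basis vectors.
\end{lemma}
\begin{proof}
Take any rational basis. If two vectors have the same start or the same end, the span of one contains the span of the other. Subtract a multiple of the latter from the former to cancel that coordinate. The total length of the spans decreases, so we eventually reach a basis with distinct starts and distinct ends. Clear its denominators.

A nonzero combination of these vectors starts at the earliest start, and ends at the latest end, of the vectors it uses. So $V_{\le i}$ is generated by the basis vectors that end at or before $i$, and $V_{>i}$ by those that start after $i$. At most $n$ basis vectors are of neither kind. A span containing position $i+1$ belongs to one of these, or to the at most one vector that starts at $i+1$.
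\end{proof}

\begin{lemma}\label{lem:cells}
A language of width at most $n$ is accepted by a program with $n+5$ registers.
\end{lemma}
\begin{proof}
Two registers serve as counters and run the discrete part of the algorithm below. The others are $u$, $w$ and $n+1$ coefficient registers.

Choose a cell from the enumeration, with letters $a_1\cdots a_m$, space $A$ and box $\prod_i(l_i,h_i)$. Compute a rational point $p\in A$, a basis $g_1,\dots,g_r$ as in Lemma~\ref{lem:basis}, and a common denominator $N$ of all $p_i,l_i,h_i$. Guess $u$ and check $Nu=1$ by repeated addition in $w$. Then, for $i=1,\dots,m$, do the following.
\begin{enumerate}
\item If some $g_j$ starts at $i$, guess a real $\alpha_j$ in a free coefficient register.
\item Compute $w=p_i+\sum_j\alpha_jg_j(i)$, where $j$ ranges over the vectors whose span contains $i$. This needs only repeated additions and subtractions of $u$ and the stored $\alpha_j$.
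\item Check $l_i<w<h_i$ by subtracting multiples of $u$, testing, and adding them back.
\item Perform $\emit(a_i,w)$. If some $g_j$ ends at $i$, free its register.
\end{enumerate}
Finally, accept. By Lemma~\ref{lem:basis} there are enough coefficient registers. The possible outputs for this cell are exactly the words whose delay vector has the form $p+\sum_j\alpha_jg_j$ and lies in the box.
\end{proof}

\begin{theorem}\label{thm:width}
Let $L$ be a language of finite timed words with positive delays. Allowing silent transitions, the following are equivalent:
\begin{enumerate}
\item $L$ is accepted by an LHA;
\item $L$ is accepted by a watched hourglass automaton;
\item $L$ has finite width.
\end{enumerate}
If $L$ has width $n$, the least number of variables in (1) lies between $n$ and $n+6$, and the least number of hourglasses in (2) lies between $n$ and $n+12$.
\end{theorem}
\begin{proof}
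Lemma~\ref{lem:cut} shows that (1) and (2) each imply (3), and gives the lower bounds. Lemma~\ref{lem:cells}, followed by Lemma~\ref{lem:prog} or Lemma~\ref{lem:main}, gives the converses and the upper bounds.
\end{proof}

In particular, over finite words $n+12$ watched hourglasses suffice for any LHA with $n$ variables.

\subsection{Finding the Width}

The width is defined as a minimum over all decompositions into cells. For specifications given by conjunctions of linear constraints, it can be read off directly.

\begin{lemma}\label{lem:faces}
Suppose that, for each $\sigma\in\Sigma^+$, the delay vectors of the words of $L$ with letters $\sigma$ form a polyhedron $P_\sigma$ computable from $\sigma$. Then the width of $L$ is the supremum of the widths of the affine hulls of the open faces of all $P_\sigma$.
\end{lemma}
\begin{proof}
Each open face is, uniformly, an r.e.\ union of cells whose space is its affine hull. This gives the upper bound.

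Conversely, write $L$ as a countable union of cells, and let $F$ be an open face of $P_\sigma$ with affine hull $H$. Countably many proper affine subspaces of $H$ cannot cover $F$. So some cell $A\cap B$ with letters $\sigma$ meets $F$ and has $A\supseteq H$. Each equation defining $F$ comes from a weak inequality that holds on $A\cap B$ and is tight at one of its points. Since $A\cap B$ is relatively open in $A$, that equation holds on all of $A$. Hence $A=H$.
\end{proof}

For example, consider the words of length $2n$ over one letter with $d_{n+i}=d_i$ for $i=1,\dots,n$. This language has width $n$. An LHA accepts it with $n$ variables, by letting variable $i$ rise during delay $i$ and fall back to $0$ during delay $n+i$. So the bound $n+12$ is optimal up to the constant.

For the queue property, take $m$ arrivals followed by $m$ departures. The open face on which every deadline is met exactly has the equations
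\[
d_2+\dots+d_{m+1}=1,\qquad d_{m+i}=d_i\quad(2\le i\le m).
\]
Here $\dim V=m$, $\dim V_{\le m}=1$ and $\dim V_{>m}=0$. The language therefore has infinite width, in agreement with~\cite{pm}. With strict deadlines every $P_\sigma$ is open, so the language is effectively open and has width $0$.

\section{Unwatched Hourglasses}

Without invariants, the guard $x=0$ only says that $x$ ran out at some earlier time, and the arithmetic of Section~\ref{sec:sim} is no longer sound. We replace it by a sequence of ticks whose total drift is certified to be less than one tick.

\begin{lemma}\label{lem:ticks}
With five hourglasses, an unwatched automaton can divide its run into \emph{ticks} such that the lengths $\tau=\tau_1,\tau_2,\dots,\tau_M$ of the completed ticks satisfy
\[
0<\tau_1\le\tau_2\le\dots\le\tau_M,\qquad \sum_{j=1}^M(\tau_j-\tau)<\tau.
\]
For every $M$ and every $\tau\in(0,1)$ there is a run with $M$ ticks of length exactly $\tau$.
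\end{lemma}
\begin{proof}
We use two \emph{tick} hourglasses, two \emph{error} hourglasses, and a \emph{budget} $G$. In the first tick, one tick hourglass and $G$ rise. The tick ends with the guard $0<G<1$. Put $e_1=0$.

At the start of tick $j+1$, the \emph{old} tick hourglass holds $\tau_j$ and the \emph{old} error hourglass holds $e_j$. The two \emph{new} ones are empty. Throughout the tick, the old tick hourglass falls and the new one rises. The tick has three phases.
\begin{itemize}
\item In phase 1, the error hourglasses and $G$ are stopped. This phase may end at any time.
\item In phases 2 and 3, the old error hourglass and $G$ fall, and the new error hourglass rises.
\item Phase 2 ends with a guard saying that the old error hourglass is empty and the old tick hourglass is not.
\item Phase 3 ends with a guard saying that the old tick hourglass is empty, the new one is not full, and $G>0$.
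\end{itemize}
Let $e_{j+1}$ be the total length of phases 2 and 3. The new hourglasses now hold $\tau_{j+1}<1$ and $e_{j+1}$, and they exchange roles with the old ones.

The guards give $\tau_{j+1}\ge\tau_j$. They also show that phase 2 lasts at least $e_j$, and that phase 3 lasts more than $\tau_{j+1}-\tau_j$. So $e_{j+1}\ge e_j+\tau_{j+1}-\tau_j$, and by induction $e_j\ge\tau_j-\tau$. The guard $G>0$ gives $\sum_je_j<\tau$, which proves the bound.

For exact ticks, choose $0<\delta<\tau/M^2$. In tick $j+1$, give the three phases the lengths $\tau-j\delta$, $(j-1)\delta$ and $\delta$.
\end{proof}

\begin{lemma}\label{lem:counter}
Represent a counter by a further hourglass that rises for a whole tick on an increment, falls for a whole tick on a decrement, and is otherwise stopped. Require it to be nonempty before a decrement, and not full at the end of each tick. Then, at the end of each tick, the hourglass is empty if and only if the counter is zero.
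\end{lemma}
\begin{proof}
Start from a moment when both are zero, and consider the signed sum of the lengths of the later increments and decrements. While the counter has a value $c\ge1$, this sum is at least $c\tau-\sum_j(\tau_j-\tau)>0$. No bound has been reached, so the sum is the content. When the counter first returns to zero, match each decrement with a distinct earlier increment. Tick lengths do not decrease, so the sum is now at most $0$ and the hourglass is empty.
\end{proof}

\begin{lemma}\label{lem:open}
Every effectively open language is accepted by an unwatched automaton with ten hourglasses.
\end{lemma}
\begin{proof}
A \emph{plan} consists of letters $a_1\cdots a_m$ and integers $N\ge1$ and $1\le k_1<\dots<k_m$. Call it \emph{safe} if some enumerated cell with these letters has a box containing $(T_1,T_2-T_1,\dots,T_m-T_{m-1})$ whenever
\begin{equation}\label{eq:window}
\frac{k_i}{N+2}<T_i<\frac{k_i+2}{N}\qquad(1\le i\le m).
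\end{equation}
The set of safe plans is r.e.

We use the five hourglasses of Lemma~\ref{lem:ticks}, four counters, and an hourglass $Z$ that always rises. Two counters produce \emph{signals}. One of them is incremented for a nondeterministic number $b\ge1$ of ticks. Its value is then moved back and forth between the two, one unit per tick. This produces signal $k$ at the end of tick $kb$.

The other two counters run the following algorithm, at one instruction per tick. It guesses a plan and verifies that it is safe. Then, for $k=1,\dots,\max(N,k_m)+1$, it determines what must be done at signal $k$ and waits for that signal. If a signal arrives when the algorithm is not waiting, the run blocks. The actions are these.
\begin{itemize}
\item At signal $N$, check $Z<1$. At signal $N+1$, check $Z=1$.
\item At signal $k_i$, record in the control that $a_i$ is due. An unguarded transition labelled $a_i$, available in every phase and changing nothing else, clears this record. The next signal requires it to have been cleared.
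\end{itemize}
The automaton accepts at the last signal.

Consider an accepting run and put $\beta=b\tau$. By Lemma~\ref{lem:ticks}, signal $k$ occurs at a time in $[k\beta,(k+1)\beta)$. The checks on $Z$ give $N\beta<1<(N+2)\beta$. The time $T_i$ of the $i$th letter satisfies $k_i\beta\le T_i<(k_i+2)\beta$, so~\eqref{eq:window} holds. By Lemma~\ref{lem:counter} the algorithm ran correctly. The plan is therefore safe, and the word is in the language.

Conversely, take a word of the language with times $T_1<\dots<T_m$. Put $\beta=1/(N+1)$ and $k_i=\lfloor T_i/\beta\rfloor$. As $N$ grows, both bounds in~\eqref{eq:window} tend to $T_i$, so for large $N$ this is a safe plan. Fix a computation of the algorithm for it. Choose $b$ greater than the number of instructions in that computation, and use exact ticks of length $\beta/b$. Then every signal finds the algorithm waiting, every counter hourglass holds at most $\beta<1$, and both checks on $Z$ succeed. The letter $a_i$ can be read at time $T_i\in[k_i\beta,(k_i+1)\beta)$.
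\end{proof}

The next lemma shows that unwatched automata cannot enforce exact timing. It explains why Theorem~\ref{thm:sim} is stated for watched automata.

\begin{lemma}\label{lem:perturb}
Every word accepted by an unwatched automaton is a limit of interior points of its language.
\end{lemma}
\begin{proof}
Let $t_1,\dots,t_M$ be the positive delays of an accepting run. Leave the zero delays unchanged and replace $t_j$ by $t_j+\delta_j$, where the $\delta_j$ are small and positive and $\delta_j>\delta_1+\dots+\delta_{j-1}$. After the $j$th of these delays, each content differs from its original value by at most $\delta_1+\dots+\delta_j$.

We claim that at each transition every hourglass keeps its status: empty, full, or neither. A stopped hourglass keeps it by induction. One that was strictly between its bounds remains so if the $\delta_j$ are small enough. One that ran during delay $j$ and ended at a bound was moving towards that bound. It still reaches it, because $\delta_j$ exceeds the earlier error.

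All guards therefore still hold. The allowed vectors $\delta$ form an open set with $0$ in its closure. Each delay between letters contains some $t_j$, so the linear map to delay vectors is onto, and hence open.
\end{proof}

\begin{theorem}\label{thm:open}
Over finite words with positive delays, and with silent transitions:
\begin{enumerate}
\item Every effectively open language is accepted with ten unwatched hourglasses.
\item Every language $L$ of an LHA contains a language $U$, accepted with ten unwatched hourglasses, such that $L\setminus U$ is a null set.
\item Every language $L$ of an unwatched automaton satisfies $U\subseteq L\subseteq\overline U$ for some effectively open $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is Lemma~\ref{lem:open}. For (2) and (3), decompose $L$ by Lemma~\ref{lem:cut} and let $U$ be the union of the cells with $A=\R^m$. Then $U$ is effectively open, and $L\setminus U$ is covered by countably many proper affine subspaces. This proves (2). It also shows that $U$ is dense in the interior of $L$, so (3) follows from Lemma~\ref{lem:perturb}.
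\end{proof}

\section{Stopping Time}

We now compare the two operations on an hourglass.

\begin{lemma}\label{lem:nostop}
With one more hourglass, the automata of Lemma~\ref{lem:main} can be made never to stop an hourglass.
\end{lemma}
\begin{proof}
Add an hourglass $h$. Replace each location by a pair of locations for every choice of directions $\pm1$ for its stopped hourglasses. In the first location of a pair, $h$ rises and the formerly stopped hourglasses move in the chosen directions. In the second, all of these are reversed. The other hourglasses keep their directions in both, and every hourglass has the invariant $0<x<1$.

An unguarded silent transition leads from the first location to the second, and a silent transition with guard $h=0$ leads back. The original transitions connect first locations and get the additional guard $h=0$. First locations inherit initial and final status.

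The two halves of a loop have equal length, so a loop restores the formerly stopped hourglasses and acts as an original delay. Conversely, cut an original delay into loops of length at most $1$. Let each stopped hourglass rise first if its content is at most $1/2$, and fall first otherwise. All invariants then hold.
\end{proof}

By a \emph{stopwatch automaton} we mean one whose variables have rate $0$ or $1$ in each location and may be reset to $0$. It is \emph{diagonal-free} if its guards and invariants compare only single variables with rational constants, and not differences of variables. As everywhere in this paper, it has silent transitions but no unobservable delays.

\begin{lemma}\label{lem:stopwatch}
No diagonal-free stopwatch automaton, and no hourglass automaton without flips, accepts the effectively open language
\[
L_{>}=\{(a,d_1)\cdots(a,d_m): m\ge1,\ d_1>d_2>\dots>d_m>0\}.
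\]
\end{lemma}
\begin{proof}
We rearrange a run between last resets, in the manner of the contraction argument of~\cite{bdgorw}. Suppose that such an automaton with $n$ variables accepts $L_>$. The \emph{type} of a state is its location together with the set of variables equal to zero. Let there be $T$ types.

Take a word of $L_>$ of length $m>(n+1)(2T+1)$ whose total duration is less than every positive constant of the automaton. Consider an accepting run up to its last letter. In any run of this duration, all values stay below those constants. So whether a given timed move is possible, and the type it leads to, depend only on the type from which it starts. This holds under either reading of invariants.

Cut this part of the run into $m$ blocks, each ending with a letter. At most $n$ blocks contain the last reset of some variable in this part. Hence there are $2T$ consecutive blocks with no last reset. Three of their boundaries, say those after blocks $p<q<r$, have the same type.

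Exchange blocks $p+1,\dots,q$ with blocks $q+1,\dots,r$. The result is still a run. The value of a variable at the last letter is the time it has run since its last reset, or since the start if it was never reset. The exchanged blocks lie entirely before or entirely after that moment, so the value is unchanged. The silent remainder of the accepting run can therefore follow as before. But in the new word, $d_r$ is followed by the larger delay $d_{p+1}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:stop}
With silent transitions, positive delays between letters, and no unobservable delays:
\begin{enumerate}
\item Watched hourglass automata that never stop an hourglass accept all LHA languages of finite words and of time-divergent infinite words. So do stopwatch automata with diagonal constraints.
\item Hourglass automata without flips, and diagonal-free stopwatch automata, do not accept all LHA languages of finite words.
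\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:sim} and Lemma~\ref{lem:nostop}. For stopwatches, represent each hourglass of Lemma~\ref{lem:main} as a difference $x^+-x^-$, where $x^+$ runs while the hourglass rises and $x^-$ runs while it falls. Use the invariant $0\le x^+-x^-\le1$. Part (2) follows from Lemma~\ref{lem:stopwatch}, since $L_>$ has width $0$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that watched hourglass automata accept the same timed languages as linear hybrid automata, with no hidden time, when silent transitions are allowed and letters are not simultaneous. Over finite words, these are exactly the languages of finite width, and the width gives the number of variables or hourglasses up to an additive constant. If null sets are ignored, the hierarchy collapses and ten unwatched hourglasses suffice.

We have not tried to minimise the constants $6$, $12$ and $10$, and their exact values are open. It is also open whether the languages of infinite words have a similar description without automata. Our description of the unwatched class leaves undetermined which boundary points can be accepted.

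Finally, the simulation guesses its scale and the next delay in advance, so it preserves languages and not branching behaviour. It would be useful to know which linear hybrid controllers can be implemented by hourglasses that must react to an environment without such guesses.

\end{document}
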